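# The Power of Two-Arm Adaptive Designs with Binary Responses: A Cube-Root Law with Applications to Urn Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Limit theorems for response-adaptive designs are largely motivated by the effect of the allocation on the power of the final test. We determine this effect for two-arm trials of fixed size $n$ with immediate binary responses. The test is one-sided, the alternatives are local, and power is averaged over the baseline success probability with a positive Lipschitz weight on a compact subinterval of $(0,1)$. We prove that the best design and test improve on equal allocation by the equivalent of $(C_*\,\mathsf E(|\kappa|/3)^{4/3}+o(1))\,n^{1/3}$ patients. Here $\kappa$ is the skewness of a response, and $C_*\in[1.11,1.39]$ is the value of a Brownian control problem. The upper bound holds for all designs, and it is asymptotically attained with tests of exact size. For tests whose averaged size is controlled, we also find the exact limiting deficiency of designs whose null imbalance is asymptotically normal and whose allocation probabilities approach $1/2$ at the root-$n$ rate. In our application to symmetric balanced two-colour urns, this deficiency is bounded if the second eigenvalue stays below $1/2$. It diverges, with an explicit equivalent, if the maximum of that eigenvalue lies in $[1/2,1)$.

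## 1. Introduction

Response-adaptive designs use the outcomes of earlier patients to assign treatments to later ones. Most of their theory concerns the allocation proportions, although a trial is usually run to test a hypothesis. In this paper we consider $n$ patients, of whom the $m$th receives the treatment $X_m\in\{1,-1\}$ and gives the response $Y_m\in\{0,1\}$, where
$$
\mathsf E[X_m\mid\mathscr F_{m-1}]=a_m,\qquad \mathsf P(Y_m=1\mid \mathscr F_{m-1},X_m)=p(\vartheta+X_m\epsilon),\qquad p(\vartheta)=\sin^2\frac{\vartheta}{2}. \tag{1.1}
$$
The $\sigma$-field $\mathscr F_m$ contains the first $m$ assignments and responses and any auxiliary randomization. A *design* is an arbitrary predictable sequence $a_m\in[-1,1]$, which may depend on $n$. Its imbalance is $D_m=X_1+\dots+X_m$. We test $\epsilon=0$ against $\epsilon=h/\sqrt n$, with $\vartheta$ unknown.

Hu and Rosenberger (2003) expanded the noncentrality parameter of the Wald test and argued that power decreases with the variance of $D_n$. This argument led to the variance bound of Hu, Rosenberger and Zhang (2006) and to designs that attain it (Hu, Zhang and He, 2009; Zhang, 2026). Zhang (2016) used stochastic approximation to find the fluctuations of urn designs in all three regimes, in which the second eigenvalue is below, equal to or above $1/2$. An expansion of the noncentrality parameter does not determine the power, however, because adaptation also changes the null distribution of the statistic. So these results do not say how many patients a design costs, or which design is the most powerful.

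To first order, equal allocation is optimal under local alternatives. See Azriel, Mandel and Rinott (2012) for fixed designs and Armstrong (2022) for adaptive ones. Wang, Ariu and Proutiere (2024) proved a related large deviation result for selecting the better arm. For normal responses, the information lost through imbalance is $D_n^2/n$ (Robbins and Siegmund, 1974; Smith, 1984). Woodroofe (1989) obtained higher-order coverage expansions for adaptive normal linear models by averaging over the parameter. For binary responses, size and power in finite samples have been studied numerically, for example by Baas, Jacko and Villar (2025) and Pin, Villar and Rosenberger (2025). To our knowledge, even the order of the best possible improvement on equal allocation was not known.

The main purpose of this paper is to find this improvement, measured in patients as in Hodges and Lehmann (1970). In Section 2 we show that it grows like $n^{1/3}$, and we identify the constant. The two treatments move the test statistic with the same variance but with opposite skewness. An optimal design exploits this during the last $O(n^{2/3})$ assignments, and pays for the imbalance that it creates. The idea of steering a martingale near a threshold goes back at least to the examples of Bolthausen (1982), and Wagner, Shende and Altuğ (2020) used it, through the variance, in feedback coding.

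In Section 3 we obtain the exact deficiency of asymptotically normal designs. The formula contains the variance term of Hu and Rosenberger and two further terms. In Section 4 we apply the theory to urn models in the three regimes. The control problem and the basic estimates are given in the Appendix.

In the sequel, $p=p(\vartheta)$, $q=1-p$, $\kappa=(q-p)/\sqrt{pq}$, $\epsilon=h/\sqrt n$ and $L=\log n$. We write $\varphi_t$ for the $N(0,t)$ density, $\varphi=\varphi_1$, $\Phi$ for the standard normal distribution function, and $N$ for a standard normal variable. The symbol $\tilde O$ denotes a bound up to a fixed power of $L$. A quantity is *negligible* if it is $O(n^{-r})$ for every $r$. An event holds with overwhelming probability (*w.o.p.*) if its complement has negligible probability. Bounds are uniform in $\vartheta$, and also in the design unless they use an assumption on it.

## 2. The optimal power

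We first fix the criterion.

**Assumption 2.1.** The level $\alpha\in(0,1)$ and $h>0$ are fixed. The weight $w$ is a positive Lipschitz probability density on a compact interval $\Theta\subset(0,\pi)$.

The *power* and the *averaged size* of a possibly randomized test are its rejection probabilities under the alternative and under the null, integrated against $w(\vartheta)d\vartheta$. For a design $\mathcal D$, let $\beta_n(\mathcal D)$ be the largest power of a test whose size is at most $\alpha$ for every $p\in[0,1]$. Let $\bar\beta_n(\mathcal D)\ge\beta_n(\mathcal D)$ be the largest power of a test whose averaged size is at most $\alpha$. With $z_\alpha=\Phi^{-1}(1-\alpha)$, define the *saving*
$$
\mathcal S_n(\mathcal D)=\frac{2n}{h\varphi(h-z_\alpha)}\big\{\beta_n(\mathcal D)-\Phi(h-z_\alpha)\big\},
$$
and define $\bar{\mathcal S}_n$ from $\bar\beta_n$ in the same way.

For a standard Brownian motion $B$, let
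$$
C_*=\sup\ \mathsf E\Big[\int_0^\infty \mathbf a_sB_s\frac{ds}{s^2}-\Big(\int_0^\infty \mathbf a_s\frac{ds}{s^2}\Big)^2\Big]. \tag{2.1}
$$
The supremum is over progressively measurable $\mathbf a_s\in[-1,1]$ that vanish on some deterministic interval $[0,s_0]$, $s_0>0$. By Proposition A.1, $1.11\le C_*\le1.39$.

**Theorem 2.1.** *Suppose that Assumption 2.1 is satisfied. Then*
$$
\lim_{n\to\infty}n^{-1/3}\sup_{\mathcal D}\mathcal S_n(\mathcal D)=\lim_{n\to\infty}n^{-1/3}\sup_{\mathcal D}\bar{\mathcal S}_n(\mathcal D)=C_*\int_\Theta\Big(\frac{|\kappa|}{3}\Big)^{4/3}w\,d\vartheta, \tag{2.2}
$$
*where the suprema are over all designs. For equal allocation of an even number of patients, $\mathcal S_n$ and $\bar{\mathcal S}_n$ are $\tilde O(1)$.*

**Remark 2.1.** The last statement is locally uniform in $h$. So equal allocation of $n+k$ patients has power $\Phi(h\sqrt{1+k/n}-z_\alpha)+\tilde O(1/n)$ at the same alternative. To match the best design, it therefore needs $k$ asymptotic to $n^{1/3}$ times (2.2). This number does not depend on $\alpha$ or $h$.

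**Remark 2.2.** The control that gives $C_*\ge1.11$ has a simple meaning. The trial is balanced until $0.86(|\kappa|n/3)^{2/3}$ patients remain. If successes are rare, treatment $1$ is then used while the statistic is below its critical value, and treatment $-1$ while it is above. If failures are rare, the roles are reversed.

Now we give the proof. Under $\mathsf P$, let $\vartheta$ have density $w$ and let the trial be run under the null. Put $\mathscr G_m=\mathscr F_m\vee\sigma(\vartheta)$, let $\hat p=1-\hat q$ be the overall proportion of successes, and write
$$
e_m=\frac{Y_m-p}{\sqrt{pq}},\qquad T_m=\sum_{i\le m}X_ie_i,\qquad Z=\frac{\sum_{i\le n}X_i(Y_i-\hat p)}{\sqrt{n\hat p\hat q}}.
$$
The log-likelihood $f(\vartheta;Y)$ of one response satisfies
$$
f'=e,\qquad f''=-1-\kappa e/2,\qquad f'''=\kappa/2+(1+\kappa^2/2)e. \tag{2.3}
$$
Fix $z$ with $|z-z_\alpha|\le1$. All estimates are uniform in $z$. Define
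$$
\xi_m=\frac{f(\vartheta+X_m\epsilon;Y_m)-f(\vartheta;Y_m)}{\epsilon},\qquad x_m=\sqrt n\Big(\frac h2-z\Big)+\sum_{i\le m}\xi_i .
$$
For known $\vartheta$ the likelihood ratio is $c\,e^{\epsilon x_n}$, where $c=e^{hz-h^2/2}$. By (2.3) and Azuma's inequality,
$$
x_m=T_m-z\sqrt n+\epsilon(n-m)/2+\tilde O(1)\quad\text{w.o.p.} \tag{2.4}
$$
Let $\psi(x)=(e^{\epsilon x}-1)/\epsilon$ and
$$
u_t(x)=\mathsf E\,\psi\big(x+\sqrt tN-\tfrac{\epsilon t}2\big)^+,\qquad \gamma_t(x)=\varphi_t\big(x-\tfrac{\epsilon t}2\big),\qquad g=\gamma_n(x_0)=\frac{\varphi(z)}{\sqrt n}.
$$
We define the *gain* of the design and the *regret* of a test $\omega$ by
$$
\mathcal G=\frac2g\big\{\mathsf Eu_0(x_n)-u_n(x_0)\big\},\qquad \mathcal R(\omega)=\frac2g\,\mathsf E\big[|\psi(x_n)|\,|\omega-\mathbb I\{x_n>0\}|\big].
$$
Since $c\epsilon u_n(x_0)=\Phi(h-z)-c\Phi(-z)$, we have the identity
$$
\text{power}-c\cdot\text{averaged size}=\Phi(h-z)-c\Phi(-z)+\frac{h\varphi(h-z)}{2n}\{\mathcal G-\mathcal R(\omega)\}. \tag{2.5}
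$$
For $\mathcal E\in\mathscr F_n$, let $\mathcal R[\mathcal E]$ be the smallest regret when the expectation is restricted to $\mathcal E$. It is additive in $\mathcal E$. We write $\mathcal R$ for the smallest unrestricted regret.

For $j\ge L^8$, let $\mathsf P^\circ$ be the measure with density $\gamma_j(x_{n-j})/g$. It selects the trials that end near the critical value. By Proposition B.1, its mass tends to one. Moreover, if $m\le n-j$ and $H$ is $\mathscr G_m$-measurable and bounded by a power of $n$, then up to a negligible term
$$
g^{-1}\mathsf E[H\gamma_{n-m}(x_m)]=\mathsf E^\circ H+\tilde O(j^{-1/2})\,\mathsf E^\circ|H|. \tag{2.6}
$$
Finally, put
$$
A_t(x)=\frac\kappa3\Big(\gamma_t'(x)-\frac\epsilon2\gamma_t(x)\Big)=-\frac{\kappa x}{3t}\gamma_t(x).
$$

**Proof of the upper bound in (2.2).** Take $z=z_\alpha$. Then $\bar{\mathcal S}_n\le\mathcal G-\mathcal R$ by (2.5). Fix $K\ge1$ and put
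$$
\ell=n^{2/3},\qquad k=\lceil K\ell\rceil,\qquad m_0=n-k,\qquad j=\lceil n^{1/2}\rceil.
$$
We apply Proposition B.2 with $\bar D=n$. The last $j$ terms of (B.3) contribute $\tilde O(\sqrt j)$, so
$$
\mathcal G\le g^{-1}\mathsf E\Psi+\frac{Cn^{1/3}}K+o(n^{1/3}),\qquad \Psi=D_{m_0}A_k(x_{m_0})+\sum_{m=m_0}^{n-j-1}X_{m+1}A_{n-m}(x_m),
$$
where $C$ does not depend on $K$.

We first dispose of large imbalances. Let $\mathcal E=\{|D_{m_0}|\le n^{0.68}\}$. Up to negligible terms, $|A_t|\le\tilde O(t^{-1/2})\gamma_t$. On $\mathcal E^c$ we have $D_n\sim D_{m_0}$, so Proposition B.1(i) gives, again up to a negligible term,
$$
\mathsf E\big[|\Psi|\mid\mathscr G_{m_0}\big]\le\tilde O(1)\,\mathsf E\big[|D_n|n^{-1/3}\gamma_{L^8}(x_n)\mid\mathscr G_{m_0}\big].
$$
By Proposition B.3(iii), $g^{-1}\mathsf E[\Psi;\mathcal E^c]\le\mathcal R[\mathcal E^c]+o(n^{1/3})$. On $\mathcal E$, parts (i) and (ii) of that proposition, with $\bar\sigma=2n^{0.18}$ and $\Delta=2$, give
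$$
\mathcal R[\mathcal E]=\mathsf E^\circ[D_{n-j}^2/n;\mathcal E]+o(n^{1/3}).
$$

Next we rescale. Let $m(s)=n-\lceil\ell/s\rceil$ and
$$
B^n_s=\frac{\sqrt\ell\,x_{m(s)}}{n-m(s)},\qquad y^n_s=\ell^{-1}D_{m(s)\wedge(n-j)}\,\mathbb I_{\mathcal E}\quad(s\ge 1/K).
$$
We reset $B_s^n$ to zero if $|x_{m(s)}|>L\sqrt{n-m(s)}$, which has a negligible effect. By (2.6),
$$
n^{-1/3}\bar{\mathcal S}_n\le J_n+\frac CK+o(1),\qquad J_n=\mathsf E^\circ\Big[-\frac\kappa3\Big(y^n_{1/K}B^n_{1/K}+\int_{1/K}^\infty B^n_{s-}\,dy^n_s\Big)-(y^n_\infty)^2\Big]. \tag{2.7}
$$

To identify the limit of $B^n$, note that
$$
\gamma_t(x-v)=\gamma_t(x)\exp\{vx/t-v^2/(2t)-\epsilon v/2\}.
$$
Take $v=\theta\sqrt\ell$ with $\theta\in\mathbb R$. For $s<s'$ and bounded $\mathscr G_{m(s)}$-measurable $H$, Proposition B.1(i) and (2.6) give
$$
\mathsf E^\circ\big[He^{\theta B^n_{s'}-\theta^2s'/2}\big]=\mathsf E^\circ\big[He^{\theta B^n_s-\theta^2s/2}\big]+o(1). \tag{2.8}
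$$
Both sides equal $\mathsf EH+o(1)$ if $H$ is a function of $\vartheta$. These relations are locally uniform in $s,s'>0$, and they bound all exponential moments of $B^n_s$.

Take any sequence of designs along which $J_n$ is bounded below. Since $|y_\infty^n-y^n_{1/K}|\le K+1$, the negative square in (2.7) forces $y^n_{1/K}$ to be bounded in $L_2(\mathsf P^\circ)$. Along a subsequence, $\vartheta$, the path $y^n$ and the values of $B^n$ at rational times converge jointly in law. By (2.8), given $\vartheta$, the limit $B$ is a Brownian motion in the filtration generated by $(B,y)$. Also $|y_s-y_{s'}|\le|1/s-1/s'|$.

We now pass to the limit in $J_n$. The part $s>S$ of the integral contributes $O(S^{-1/2})$, by Proposition B.1(ii). The remaining part is approximated by Riemann sums, because $\mathsf E^\circ|B^n_s-B^n_{s'}|^2\to|s-s'|$ locally uniformly. The product $y^n_{1/K}B^n_{1/K}$ is uniformly integrable, and Fatou's lemma applies to the square. With $\mu=|\kappa|/3$, the scaling relation (A.2) therefore gives
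$$
\limsup J_n\le\int_\Theta\mu^{4/3}\,C(\mu^{2/3}/K)\,w\,d\vartheta .
$$
Letting $K\to\infty$ and using Proposition A.1 completes the proof. $\square$

**Proof of the lower bound in (2.2).** We construct a design and a test whose null distribution is free of $p$, given a pilot estimate. Fix a simple control $\mathbf a$ as in Proposition A.1(iii), and let $J(\mathbf a)$ be its value in (2.1). Keep the notation above, with $K$ large and $m_0$ rounded to an even number.

*First stage.* The first $m_0$ patients are treated in pairs, one on each arm. Under any null, given the pair totals, $\sum_{i\le m_0}X_iY_i$ is a sum of $M$ independent fair signs, where $M$ is the number of discordant pairs. Let $N_0$ be the randomized normal quantile transform of this sum. It is standard normal and independent of the pair totals and the later responses. Tusnády's inequality (Bretagnolle and Massart, 1989) states that
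$$
\Big|\sum_{i\le m_0}X_iY_i-\sqrt MN_0\Big|\le2+N_0^2/4 .
$$
Since $M=m_0pq+\tilde O(\sqrt n)$, we get $T_{m_0}=\sqrt{m_0}N_0+\tilde O(1)$ w.o.p.

*Ranks.* Let $n_1=2\lceil n^{8/9}\rceil$, and let $\tilde p=1-\tilde q$ be the mean of the first $n_1$ responses, projected onto $p(\Theta)$. Let $\bar Y_m$ be the mean of $Y_{n_1+1},\dots,Y_m$. For $m>m_0$, draw $R_m$ uniformly from $[0,\bar Y_m]$ if $Y_m=1$, and from $[\bar Y_m,1]$ otherwise. These are the randomized sequential ranks used in conformal prediction (Vovk, Gammerman and Shafer, 2005).

By exchangeability, given $\bar Y_m$ and all later responses and draws, $Y_m$ is Bernoulli with mean $\bar Y_m$. Hence, under every null, the $R_m$ are independent uniform variables, independent of $(N_0,\tilde p)$. Put
$$
\tilde T_m=\sqrt{m_0}N_0+\sum_{m_0<i\le m}X_i\frac{\mathbb I\{R_i\le\tilde p\}-\tilde p}{\sqrt{\tilde p\tilde q}}.
$$

*Second stage.* Let $\tilde\kappa$ be the skewness at $\tilde p$, and let $\tilde\ell=(|\tilde\kappa|n/3)^{2/3}$. For $m\ge m_0$ put $s=\tilde\ell/(n-m)$ and
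$$
\tilde B_s=-\operatorname{sign}(\tilde\kappa)\sqrt{\tilde\ell}\ \frac{\tilde T_m-z_\alpha\sqrt n}{n-m},\qquad a_{m+1}=\mathbf a_s(\tilde B).
$$
Here $\tilde B$ is extended as a step function, and $a_{m+1}=0$ if $\tilde\kappa=0$. For large $K$, all the values of $\tilde B$ that $\mathbf a$ uses come from times after $m_0$.

*The test.* Given $\tilde p$, the null law of $\tilde T_n$ does not depend on $p$. Let $\omega$ reject above the upper $\alpha$-quantile of this law, with randomization at ties. Its size is exactly $\alpha$ for every $p$.

Theorem 2 of Bolthausen (1982) states that a normalized sum of $k$ bounded martingale differences with unit conditional variances is within $O(k^{-1/2}\log k)$ of the normal law in Kolmogorov distance. Apply it given $(N_0,\tilde p)$. By Azuma's inequality, the error at a point $t$ is negligible unless $|\sqrt{m_0}N_0-t|\le L\sqrt k$. So, given $\tilde p$, the law of $\tilde T_n$ is within $\tilde O(n^{-1/2})$ of $N(0,n)$, and the critical value is $z_\alpha\sqrt n+\tilde O(1)$.

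We claim that, w.o.p. and for all $m\ge m_0$,
$$
\tilde T_m=\sum_{i\le m}\frac{X_i(Y_i-\hat p)}{\sqrt{\hat p\hat q}}+\tilde O(n^{1/9}). \tag{2.9}
$$
Indeed, w.o.p. $\tilde p-p=\tilde O(n^{-4/9})$, $\bar Y_{i-1}-p=\tilde O(n^{-1/2})$ and $\bar Y_{i-1}-\hat p=\tilde O(n^{-5/9})$ for $i>m_0$. Given the past and $X_i$, the variable $\mathbb I\{R_i\le\tilde p\}-Y_i$ is then nonzero with probability $\tilde O(n^{-4/9})$, and its mean is $\tilde p-\bar Y_{i-1}+\tilde O(n^{-17/18})$. By Freedman's (1975) inequality, replacing $\mathbb I\{R_i\le\tilde p\}-\tilde p$ with $Y_i-\bar Y_{i-1}$ changes $\tilde T_m$ by $\tilde O((kn^{-4/9})^{1/2})=\tilde O(n^{1/9})$. Replacing $\bar Y_{i-1}$ with $\hat p$ costs $\tilde O(kn^{-5/9})=\tilde O(n^{1/9})$. Changing the normalizations costs $\tilde O(1)$. This proves (2.9).

*The power.* By (2.9), Proposition B.3(i) applies to $\omega$ with $\Delta=n^{1/8}$ and $\bar\sigma=2n^{0.18}$. Proposition B.2 applies with $\bar D=1$, and $D_{m_0}=0$. So the computation that led to (2.7) now gives
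$$
n^{-1/3}\{\mathcal G-\mathcal R(\omega)\}=J_n+o(1).
$$
By (2.4) and (2.9), $\tilde T_m-z_\alpha\sqrt n=x_m+\tilde O(n^{1/6})$ w.o.p. Together with (2.8), this shows that under $\mathsf P^\circ$, for $\kappa\ne0$, the finite-dimensional laws of $\tilde B$ converge to those of the Brownian motion $-\operatorname{sign}(\kappa)\mu^{1/3}B_{s\mu^{-2/3}}$. Also $D_m-\sum_{m_0<i\le m}a_i=\tilde O(n^{1/3})$ w.o.p. Since $\mathbf a$ is a bounded continuous function of finitely many values of the path,
$$
J_n\to J(\mathbf a)\int_\Theta\mu^{4/3}w\,d\vartheta .
$$
By (2.5), $\mathcal S_n\ge\mathcal G-\mathcal R(\omega)$. As $J(\mathbf a)$ can be arbitrarily close to $C_*$, (2.2) follows.

For equal allocation, we may alternate the treatments. Proposition B.2 with $\bar D=1$ and $k=\lceil L^8\rceil$ gives $\mathcal G=\tilde O(1)$. Take $m_0=n$ in the first stage. The test $\{N_0>z_\alpha\}$ is exact, and its regret is $\tilde O(1)$ by Proposition B.3, with $j=n/2$ and with $\bar\sigma=\Delta$ a large power of $L$. The proof is complete. $\square$

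## 3. Deficiency of asymptotically normal designs

Let $\mathcal C$ denote complete randomization, that is, $a_m\equiv0$. We call $\bar{\mathcal S}_n(\mathcal C)-\bar{\mathcal S}_n(\mathcal D)$ the *deficiency* of $\mathcal D$. This section and the next concern tests whose averaged size is controlled. For tests whose size is controlled at every $p$, they give only upper bounds on power. Norms $\|\cdot\|_r$ are taken under the null for a fixed $\vartheta$.

**Assumption 3.1.** The design does not depend on $n$, and $\sup_{m,\vartheta\in\Theta}\|\sqrt m\,a_m\|_r<\infty$ for every $r$. For every $\vartheta\in\Theta$, under the null,
$$
m^{-1/2}(D_m,T_m)\overset{D}\to N\Big(0,\begin{pmatrix}V&b\\ b&1\end{pmatrix}\Big),\qquad V=V(\vartheta),\ b=b(\vartheta).
$$

**Theorem 3.1.** *Suppose that Assumptions 2.1 and 3.1 are satisfied. Then the deficiency converges to*
$$
\int_\Theta\Big\{V-1+(z_\alpha^2-1)b^2+\frac{\kappa b}3\big(1+2z_\alpha^2-hz_\alpha\big)\Big\}\,w\,d\vartheta. \tag{3.1}
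$$

**Remark 3.1.** By Le Cam's third lemma, $D_n/\sqrt n$ has limiting mean $bh$ under the alternative. For a regular design with a smooth target, $b$ is thus the slope of the target imbalance, and $b^2$ is the Hu–Rosenberger–Zhang lower bound for $V$. Among designs that satisfy Assumption 3.1 with the same $b$, each additional unit of $V$ costs exactly one patient. This proves the principle of Hu and Rosenberger (2003) in the present setting.

**Remark 3.2.** Variance alone does not rank different targets. Neyman's target has $b=\kappa/2$. At level $0.025$ and power $0.8$, for a fixed excess variance $V-b^2$, it adds about $1.49\kappa^2$ to the integrand of (3.1) compared with $b=0$. The best slope is $b\approx-0.14\kappa$, which has the opposite sign.

The proof needs a more accurate form of Propositions B.2 and B.3. As in Proposition B.3, write $\sigma_1=D_{n-j}/\sqrt n+\kappa(z-h/2)/2$.

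**Proposition 3.1.** *Suppose that, for every $\eta>0$, w.o.p. $|a_m|\le n^\eta m^{-1/2}$ for all $m\le n$. Let $j=\lceil n^{0.9}\rceil$. Then*
$$
\mathcal G(\mathcal D)-\mathcal G(\mathcal C)=\frac1g\sum_{m<n}\mathsf E[a_{m+1}A_{n-m}(x_m)]+o(1),\qquad \mathcal R=\mathsf E^\circ\sigma_1^2+o(1).
$$

**Proof.** Take $\eta=0.001$. Given $\vartheta$, let $\chi_\pm$ be the characteristic function of $\xi_m$ given $X_m=\pm1$, and let $\chi=(\chi_++\chi_-)/2$. Let $S_k$ have characteristic function $\chi^k$. For a small $t_0$ and $|t|\le t_0$,
$$
|\chi(t)|\le e^{-t^2/4},\qquad \log\chi(t)=\mathrm it(\mathrm it-\epsilon)/2+O(\epsilon^2|t|+\epsilon t^2+|t|^3). \tag{3.2}
$$

Averaging over $\vartheta$ removes the lattice effects. Two differences between atoms of $S_1$, say $\delta_1$ and $\delta_0$, converge in $C^1(\Theta)$ to $2\cot(\vartheta/2)$ and $2\tan(\vartheta/2)$. With $v=(t\delta_1,t\delta_0)$, we have $|\chi(t)|\le\exp\{-c_1\operatorname{dist}(v,2\pi\mathbb Z^2)^2\}$. For $t\neq0$ the map $(t,\vartheta)\mapsto v$ is injective, with Jacobian of order $|t|\asymp|v|$. Therefore
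$$
\int_\Theta\int_{|t|>t_0}\frac{|\chi(t)|^k}{t^2}\,dt\,d\vartheta\le C\int_{|v|>c_2}\frac{e^{-c_1k\operatorname{dist}(v,2\pi\mathbb Z^2)^2}}{|v|^3}\,dv\le\frac C{1+k}. \tag{3.3}
$$

Let $Q_\pm$ be as in the proof of Proposition B.2, and put $A_k^*(x)=\mathsf E(Q_+-Q_-)(x+S_{k-1})$. Telescoping the functions $x\mapsto\mathsf Eu_0(x+S_k)$ along the trial gives the identity
$$
\mathcal G(\mathcal D)-\mathcal G(\mathcal C)=g^{-1}\sum_{m<n}\mathsf E[a_{m+1}A^*_{n-m}(x_m)].
$$
We compare $A_k^*$ with $A_k$ by Fourier inversion. For $|t|\le t_0$ we use (3.2) and (B.5). For $|t|>t_0$ we use (3.3) and the parallelogram law, which gives
$$
|\chi_+-\chi_-|\,|\chi|^{k-1}\le2(1-|\chi|^2)^{1/2}|\chi|^{k-1}\le Ck^{-1/2}|\chi|^{(k-1)/2}.
$$
The result is $\int_\Theta\sup_x|A_k^*-A_k|\,d\vartheta\le Ck^{-3/2}$. Both functions are negligible for $|x|>L\sqrt k$, and $\mathsf P(|x_{n-k}|\le L\sqrt k\mid\vartheta)=\tilde O(g\sqrt k)$. So replacing $A^*$ with $A$ costs
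$$
\tilde O\Big(n^\eta\sum_{k\le n}(n-k+1)^{-1/2}k^{-1}\Big)=o(1).
$$

For the regret, apply Proposition B.3(i) with $\bar\sigma=n^{2\eta}$ and $\Delta=n^{-0.04}$. Its error is $o(1)$, and its main term is $\tilde O(\bar\sigma^2)$ by part (ii). Truncating the last $j$ values of $a_m$ at $\pm2n^{\eta-1/2}$ has a negligible effect. After this truncation, $\prod_{m>n-j}(1+a_mX_m)=1+O(n^{-0.04})$ w.o.p., both under the design and when the last $j$ patients are completely randomized. We may therefore assume that they are completely randomized.

The Fourier transform of the function $\rho_\sigma$ in Proposition B.3 is $(1-e^{-\sigma^2t^2/2})/t^2$. By (3.2) and (3.3),
$$
\int_\Theta\ \sup_{x,\,|\sigma|\le2\bar\sigma}\big|2\mathsf E\rho_\sigma(x+S_j)-\sigma^2\gamma_j(x)\big|\,d\vartheta\le C\bar\sigma^4/j .
$$
Localizing as before, this costs $\tilde O(\bar\sigma^4j^{-1/2})$. Removing the shift $\sigma_1U_1$ costs $\tilde O(\bar\sigma^3j^{-1/2})$. $\square$

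**Proof of Theorem 3.1.** We first record two bounds, which hold given $\vartheta$. By the Cauchy–Schwarz inequality and Proposition B.1(ii), for $k=n-m\ge L^8$,
$$
g^{-1}\mathsf E|a_{m+1}A_k(x_m)|\le C\|a_{m+1}\|_2\,n^{1/4}k^{-3/4}. \tag{3.4}
$$
For smaller $k$ this holds up to a power of $L$. Next, let $M_m$ be adapted and polynomially bounded, with $\|M_{m'}-M_m\|_2\le C\sqrt{m'-m}$. Then, for $j\le k\le n$,
$$
\big(\mathsf E^\circ(M_{n-j}-M_{n-k})^2\big)^{1/2}\le C'(nk)^{1/4}. \tag{3.5}
$$
To see this, split the increment into dyadic blocks $(n-2i,n-i]$. By (2.6) and $\gamma_i\le i^{-1/2}$, such a block has second moment $O(\sqrt{ni})$ under $\mathsf P^\circ$.

Now fix $\eta\in(0,1)$, and put $k=\lceil\eta n\rceil$ and $m=n-k$. By (2.4), (2.6) and Assumption 3.1, under $\mathsf P^\circ$ the variable $T_m/\sqrt n$ converges to $T\sim N((1-\eta)z,\eta(1-\eta))$. Jointly, $D_m/\sqrt n$ converges to $bT$ plus an independent centred normal variable with variance $(1-\eta)(V-b^2)$. The moments converge and are bounded in $\vartheta$.

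By (B.4), the first $m$ terms of the sum in Proposition 3.1 converge to the $w$-average of
$$
-\frac{\kappa b}{3\eta}\,\mathsf E\big[T(T-z+h\eta/2)\big]=-(1-\eta)\frac{\kappa b}3\Big(1-z^2+\frac{hz}2\Big).
$$
By (3.4) and (3.5), the last $k$ patients change the gain and the regret by $O(\eta^{1/4})$. Letting $\eta\to0$, we obtain
$$
\mathcal G(\mathcal D)-\mathcal G(\mathcal C)\to-\int\frac{\kappa b}3\Big(1-z^2+\frac{hz}2\Big)w,\qquad \mathcal R\to\int\Big\{V-b^2+\Big(bz+\frac\kappa2\big(z-\frac h2\big)\Big)^2\Big\}w .
$$
These limits also hold along any sequence $z_n\to z$. For $\mathcal C$ we have $V=1$ and $b=0$. At $z=z_\alpha$, the value of $\mathcal G-\mathcal R$ for $\mathcal C$ minus its value for $\mathcal D$ thus tends to (3.1).

It remains to impose the size. By the Neyman–Pearson lemma, $\bar\beta_n$ is the minimum over $c\ge0$ of the convex function
$$
c\alpha+\sup_\omega(\text{power}-c\cdot\text{averaged size}).
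$$
By (2.5), for $|z-z_\alpha|\le1$ this function converges uniformly to $\Phi(h-z)+c(\alpha-\Phi(-z))$, which has a strict minimum at $z_\alpha$. So the minimizers for both designs tend to $z_\alpha$. The difference of the two minima lies between the differences of the two functions at the two minimizers. The proof is complete. $\square$

## 4. Urn models

Urn models are among the oldest response-adaptive designs. We consider the symmetric balanced two-colour case of the model in Zhang (2016). The urn starts with $\nu/2>0$ balls of each type, and each patient is assigned by a draw with replacement. A response $y$ adds $(1+\lambda_y)/2$ balls of the type drawn and $(1-\lambda_y)/2$ balls of the other type, where $\lambda_0,\lambda_1\in[-1,1]$. The randomized play-the-winner rule of Wei and Durham (1978) has $\lambda_1=1$ and $\lambda_0=-1$.

Under the null, the second eigenvalue of the generating matrix is $\lambda=p\lambda_1+q\lambda_0$. Write
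$$
\lambda^*=\max_\Theta\lambda,\qquad \tau=(\lambda_1-\lambda_0)\sqrt{pq},\qquad v_n=1+\int_1^nt^{2\lambda-2}\,dt .
$$

**Theorem 4.1.** *Suppose that Assumption 2.1 is satisfied.*

*(i) If $\lambda^*<1/2$, the deficiency of the urn design converges to (3.1), with*
$$
b=\frac\tau{1-\lambda},\qquad V=\frac{1+2\tau b}{1-2\lambda}.
$$

*(ii) If $1/2\le\lambda^*<1$, the deficiency is asymptotic to $\mathsf ED_n^2/n$, where the expectation is under the null and is averaged with $w$. This quantity is of order $\int_\Theta v_nw\,d\vartheta$ and tends to infinity.*

**Remark 4.1.** For the play-the-winner rule, let $p^*=\max_\Theta p$. If $p^*<3/4$, the integrand in (3.1) is
$$
\frac{8p-2}{3-4p}+(z_\alpha^2-1)\frac pq+\frac{q-p}{3q}(1+2z_\alpha^2-hz_\alpha).
$$
At $p=1/2$ and $\alpha=0.025$, this is about $4.8$ patients. The deficiency is of order $\log\log n$ if $p^*=3/4$, and of order $n^{4p^*-3}/\log n$ if $p^*>3/4$.

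**Proof.** The difference between the two ball counts is $W_m=\lambda D_m+\tau T_m$, and $a_{m+1}=W_m/(m+\nu)$. Put
$$
\Pi_{i,m}=\prod_{r=i}^{m-1}\Big(1+\frac\lambda{r+\nu}\Big)\asymp\Big(\frac mi\Big)^\lambda,\qquad G_{i,m}=\sum_{r=i}^{m-1}\frac{\Pi_{i,r}}{r+\nu}.
$$
Solving the linear recursion gives the martingale representations
$$
W_m=\sum_{i\le m}\Pi_{i,m}\{\lambda(X_i-a_i)+\tau X_ie_i\},\qquad D_m=\sum_{i\le m}\{\Pi_{i,m}(X_i-a_i)+\tau G_{i,m}X_ie_i\}. \tag{4.1}
$$
By Azuma's inequality, $W_m$ and $D_m$ are sub-Gaussian at the scale $\sqrt{mv_m}$, uniformly in $\vartheta$.

(i) The moment condition in Assumption 3.1 follows. The column vector $\theta_m=(D_m,T_m)^{\rm t}/m$ tends to zero a.s. and satisfies
$$
\theta_{m+1}=\theta_m-\frac{H\theta_m}{m+1}+\frac{\Delta M_{m+1}+O(1/m)}{m+1},\qquad H=\begin{pmatrix}1-\lambda&-\tau\\0&1\end{pmatrix}.
$$
The martingale differences $\Delta M_m$ are bounded, and their conditional covariance tends to $I$. The eigenvalues of $H$ exceed $1/2$. Under these conditions, Theorem 2.3 of Zhang (2016) gives $\sqrt m\,\theta_m\overset D\to N(0,\Sigma)$, where
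$$
(H-I/2)\Sigma+\Sigma(H-I/2)^{\rm t}=I .
$$
Solving this equation gives $b$ and $V$, and Theorem 3.1 applies.

(ii) We have $\sup_{i,\vartheta}\|a_i\|_2<1$, because $|a_i|\le(i-1)/(i-1+\nu)$ and $\|a_i\|_2\to0$ uniformly. So (4.1) gives $\|D_n\|_2^2\asymp nv_n$. Put $d_n=\mathsf ED_n^2/n$. Since $\lambda$ is Lipschitz in $\vartheta$, we have $d_n\to\infty$ and $d_n\ge c_1n^{2\lambda^*-1}/L$.

If $\lambda^*=1/2$, we use Proposition 3.1. If $\lambda^*>1/2$, we use Propositions B.2 and B.3 with
$$
\bar\sigma=L^2n^{\lambda^*-1/2},\qquad j=\lceil\bar\sigma^2n^\delta\rceil,\qquad \Delta=j/\sqrt n,
$$
where $0<\delta<1-\lambda^*$. In both cases the errors are $o(d_n)$. Since $\|a_m\|_2\le C\sqrt{v_n/m}$, (3.4) bounds the sum in the gain by $C\sqrt{d_n}$. By the last paragraph of the proof of Theorem 3.1, it now suffices to show that $\mathsf E^\circ D_{n-j}^2\sim nd_n$.

Fix $\vartheta$ and $\eta\in(0,1/2)$, and let $m=\lfloor\eta n\rfloor$. Split the representation (4.1) as $D_{n-j}=D'+D''$, where $D'$ contains the terms with $i\le m$. The terms of $D''$ are bounded by a constant $C_\eta$. By (3.5), its second moment is $O_\eta(n)$ under both $\mathsf P$ and $\mathsf P^\circ$. Also $\|D'\|_4\le C\sqrt{nv_n}$, and
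$$
\|\gamma_{n-m}(x_m)/g-1\|_2\le C\big(\eta+\|x_m-x_0\|_2/\sqrt n\big)\le C'\sqrt\eta .
$$
Hence (2.6) gives, for this $\vartheta$,
$$
\mathsf E^\circ D_{n-j}^2=\|D_{n-j}\|_2^2+\{O(\sqrt\eta)+o(1)\}nv_n+O_\eta(n\sqrt{v_n}).
$$
Finally, $\|D_n-D_{n-j}\|_2\le\sqrt j+Cj\sqrt{v_n/n}=o(\sqrt{nv_n})$. Integrate against $w$, and let $n\to\infty$ and then $\eta\to0$. $\square$

## Appendix A. The control problem

For $s_0>0$, an *$s_0$-strategy* is a square integrable process $(y_s)_{s\ge s_0}$ with $|y_s-y_{s'}|\le|1/s-1/s'|$, adapted to a filtration in which $B$ is a Brownian motion. Put
$$
J(y)=\mathsf E\Big[y_{s_0}B_{s_0}+\int_{s_0}^\infty B\,dy-y_\infty^2\Big],\qquad C(s_0)=\sup_yJ(y).
$$
By the martingale property, for every $t\ge s_0$,
$$
J(y)=\mathsf E\Big[B_ty_\infty-y_\infty^2+\int_t^\infty(B_s-B_t)\,dy_s\Big]. \tag{A.1}
$$
Thus $C(\cdot)$ is nondecreasing.

The constant $C_*$ is the supremum of $J$ over the strategies with $y_{s_0}=0$, for all $s_0$. Here it suffices to use the Brownian filtration, because conditioning $y$ on $B$ preserves adaptedness and the linear terms, and decreases $\mathsf Ey_\infty^2$. For $\mu>0$, the substitution $s'=\mu^{2/3}s$, $B'=\pm\mu^{1/3}B$, $y'=\mu^{-2/3}y$ shows that
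$$
\sup_y\mathsf E\Big[\pm\mu\Big(y_{s_0}B_{s_0}+\int_{s_0}^\infty B\,dy\Big)-y_\infty^2\Big]=\mu^{4/3}C(\mu^{2/3}s_0). \tag{A.2}
$$

**Proposition A.1.**

*(i) $\frac32(2/\pi)^{2/3}\le C_*\le\frac34(2\pi)^{1/3}$.*

*(ii) $C(s_0)\downarrow C_*$ as $s_0\downarrow0$.*

*(iii) The supremum in (2.1) may be restricted to simple controls. These vanish outside a compact subset of $(0,\infty)$ and are constant between the points of a finite grid, and each of their values is a continuous function of finitely many earlier values of $B$.*

**Proof.** (i) By (A.1),
$$
C_*\le C(t)\le\frac t4+\int_t^\infty\mathsf E|B_s-B_t|\frac{ds}{s^2}=\frac t4+\sqrt{\frac\pi{2t}}.
$$
Take $t=(2\pi)^{1/3}$. For the lower bound, use $\mathbf a_s=\operatorname{sign}(B_s)\mathbb I\{s\ge1/t\}$. By time inversion and the arcsine law, its value is $2\sqrt{2t/\pi}-t^2/2$. Take $t=(2/\pi)^{1/3}$.

(ii) Let $s_0\le1$ and $J(y)\ge0$. Then (A.1) with $t=1$ gives $\mathsf Ey_\infty^2\le4$. For $R\ge1$, let $\bar y_s$ be the projection of $y_s$ onto $[-R-1/s,R+1/s]$. This is a strategy with $|\bar y_\infty|\le|y_\infty|$, and it equals $y$ unless $|y_\infty|>R$. That event has probability at most $4/R^2$. By (A.1) with $t=1$ and the Cauchy–Schwarz inequality, $J(\bar y)\ge J(y)-o(1)$ as $R\to\infty$, uniformly in $y$ and $s_0$.

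Let $0<\eta<1$ and $s_0\le e^{-2/\eta}/R$. Let $\phi(s)$ increase linearly in $\log s$ from $0$ at $s_0$ to $1$ at $1/R$, and equal $1$ afterwards. On $[s_0,1/R]$ we have $|\bar y_s|\le2/s$ and $\phi'(s)\le\eta/(2s)$. So $(1-\eta)\phi\bar y$ is a strategy that starts from zero. By (A.1), its value is at least $(1-\eta)J(\bar y)$. This proves (ii).

(iii) Simple controls are dense in measure among the $[-1,1]$-valued controls that are progressively measurable for the Brownian filtration. For a fixed $s_0$, the objective is continuous under this convergence, by domination. $\square$

## Appendix B. Basic results for the likelihood ratio

Let $\xi_\pm$ have the law of $\xi_m$ given $\vartheta$ and $X_m=\pm1$. These variables are bounded, and
$$
\mathsf Ee^{\epsilon\xi_\pm}=1,\qquad \mathsf E\xi_\pm=-\frac\epsilon2\pm\frac{\kappa\epsilon^2}{12}+O(\epsilon^3),\qquad \mathsf E\xi_\pm^2=1+O(\epsilon).
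$$
Let $\xi'=N-\epsilon/2$. Each of the families $F_t=u_t,\gamma_t,A_t$ satisfies $\mathsf EF_t(x+\xi')=F_{t+1}(x)$. By Taylor's formula,
$$
|\mathsf EF(x+\xi_\pm)-\mathsf EF(x+\xi')|\le C\Big\{\epsilon^2|F'(x)|+\epsilon|F''(x)|+\sup_ve^{-2|v|}|F'''(x+v)|\Big\}. \tag{B.1}
$$
Put $\bar\gamma_t(x)=t^{-1/2}e^{-|x|/\sqrt t}$. For $1\le t\le2n$ we have $\epsilon\le Ct^{-1/2}$ and $|\gamma_t^{(r)}|\le C_rt^{-r/2}\bar\gamma_t$. The next two propositions use Lindeberg's method, and they also hold given $\vartheta$.

**Proposition B.1.** *Let $m<m'\le n$, and let $v$ be $\mathscr G_m$-measurable.*

*(i) For $L^7\le t\le n$, up to a negligible term,*
$$
\mathsf E[\gamma_t(x_{m'}-v)\mid\mathscr G_m]=\gamma_{t+m'-m}(x_m-v)\{1+O(L^3t^{-1/2})\}. \tag{B.2}
$$

*(ii) For $r\ge L^4$, $\mathsf P(|x_{m'}-v|\le r\mid\mathscr G_m)\le Cr/\sqrt{m'-m}$. Moreover, $\mathsf E\bar\gamma_k(x_{n-k})$ is $O(g)$ for $L^8\le k\le n$, and $\tilde O(g)$ for $1\le k\le n$.*

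**Proof.** If $|x|\le L\sqrt t$, then (B.1) gives $\mathsf E\gamma_t(x+\xi_\pm)=\gamma_{t+1}(x)\{1+O(L^3t^{-3/2})\}$. Otherwise both sides are negligible. Iteration proves (i).

For (ii), we may assume $r\le\sqrt n$. Bound the indicator by $Cr\gamma_{r^2}(x_{m'}-v)$ and apply (i). The last assertion is trivial for $k\ge n/2$. For smaller $k$ it follows by summing over intervals of length $\max(\sqrt k,L^4)$. $\square$

**Proposition B.2.** *For every design,*
$$
\mathcal G=\frac1g\sum_{m<n}\mathsf E[X_{m+1}A_{n-m}(x_m)]+\tilde O(1). \tag{B.3}
$$
*If $k\ge L^8$, $\bar D\ge1$ and $\max_{m\le n-k}|D_m|\le\bar D$ w.o.p., then*
$$
\frac1g\sum_{m<n-k}\mathsf E[X_{m+1}A_{n-m}(x_m)]=\frac1g\mathsf E[D_{n-k}A_k(x_{n-k})]+O(\bar D/k). \tag{B.4}
$$

**Proof.** Let $Q_\pm(x)=\mathsf Eu_0(x+\xi_\pm)-u_1(x)$. Since $\mathsf E\psi(x+\xi_\pm)=\mathsf E\psi(x+\xi')=\psi(x)$, we may replace $\psi^+$ with $\psi^-$ in this difference. Hence $|Q_\pm(x)|\le Ce^{-2|x|}$, and $Q_+-Q_-$ has bounded support. For complex $\zeta$ near zero,
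$$
\int e^{-\zeta x}Q_\pm(x)\,dx=\frac{\mathsf Ee^{\zeta\xi_\pm}-e^{\zeta(\zeta-\epsilon)/2}}{\zeta(\zeta-\epsilon)}=\pm\frac\kappa6\Big(\zeta-\frac\epsilon2\Big)+O(|\zeta|^2+\epsilon^2). \tag{B.5}
$$
The first equality holds for $\operatorname{Re}\zeta>\epsilon$ and extends analytically to $|\operatorname{Re}\zeta|<2$. The numerator vanishes at $\zeta=0$ and $\zeta=\epsilon$, so the quotient is analytic in $(\zeta,\epsilon)$. Its linear terms are found by setting $\epsilon=0$ and $\zeta=0$ in turn.

For $k\ge2$, (B.5) and Taylor's formula give
$$
\mathsf Eu_{k-1}(x+\xi_\pm)-u_k(x)=\int Q_\pm(v)\gamma_{k-1}(x-v)\,dv=\pm\tfrac12A_k(x)+O(\bar\gamma_k(x)/k).
$$
For $k=1$, the same estimate follows from the bound on $Q_\pm$. Telescoping $u_{n-m}(x_m)$ and applying Proposition B.1(ii) proves (B.3).

For (B.4), write $i=n-m$ and
$$
D_{m+1}A_{i-1}(x_{m+1})-D_mA_i(x_m)=X_{m+1}A_i(x_m)+D_{m+1}\{A_{i-1}(x_{m+1})-A_i(x_m)\}.
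$$
By (B.1), the term in braces has mean $O(i^{-2}\bar\gamma_i(x_m))$ given $\mathscr G_m$ and $X_{m+1}$. Summing over $i>k$ gives (B.4). $\square$

To describe the regret, put
$$
\rho_\sigma(x)=\mathsf E(|\sigma|N-|x|)^+=\frac12\int_0^{\sigma^2}\varphi_t(x)\,dt,
$$
$$
\sigma_1=\frac{D_{n-j}}{\sqrt n}+\frac\kappa2\Big(z-\frac h2\Big),\qquad U_1=-\frac1{\sqrt n}\sum_{i\le n-j}e_i .
$$

**Proposition B.3.** *In (i) and (ii), let $\bar\sigma\ge L^2$, $L^4\bar\sigma^2\le j\le n/2$, $0\le\Delta\le\bar\sigma$ and $\mathcal E\in\mathscr F_{n-j}$. Suppose that, w.o.p. on $\mathcal E$, $|D_{n-j}|\le\sqrt n\bar\sigma$ and $|D_n-D_{n-j}|\le\sqrt n\Delta$.*

*(i) We have*
$$
\mathcal R[\mathcal E]=\frac2g\mathsf E[\rho_{\sigma_1}(x_n+\sigma_1U_1);\mathcal E]+\tilde O\big(\bar\sigma\Delta+\bar\sigma^2\sqrt{j/n}\big).
$$
*If $\Delta\ge1$, the same holds for the regret on $\mathcal E$ of any test that, w.o.p., rejects when $\sqrt n(Z-z)>\Delta$ and accepts when $\sqrt n(Z-z)<-\Delta$.*

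*(ii) The main term in (i) equals $\mathsf E^\circ[\sigma_1^2;\mathcal E]+\tilde O(\bar\sigma+\bar\sigma^3/\sqrt j)$.*

*(iii) If $\mathcal E'\in\mathscr F_n$ and $|D_n|\ge n^{0.67}$ on $\mathcal E'$, then*
$$
g^{-1}\mathsf E\big[|D_n|n^{-1/3}\gamma_{L^8}(x_n);\mathcal E'\big]\le\tilde O(n^{-1/300})\,\mathcal R[\mathcal E']+\tilde O(n^{1/6}).
$$

**Proof.** Define $\hat\vartheta$ by $p(\hat\vartheta)=\hat p$, and put $U=\sqrt n(\vartheta-\hat\vartheta)$. Let $\hat x$ and $\hat\kappa$ be the values of $x_n$ and $\kappa$ at $\hat\vartheta$. W.o.p., $|U|\le L$ and $|Z|\le L$. The likelihood ratio has a bounded second moment, so we may restrict all expectations to $\{|U|\le3L,\ |Z|\le L\}$. There, (2.3) and Taylor's formula give $\hat x=\sqrt n(Z-z)+O(1)$ and
$$
x_n=\hat x-\sigma U+\tilde O\Big(\frac{1+|\sigma|}{\sqrt n}\Big),\qquad \sigma=\frac{D_n}{\sqrt n}+\frac{\hat\kappa}2\Big(Z-\frac h2\Big). \tag{B.6}
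$$

Let $\Omega_n$ be the event that $[\hat\vartheta-3L/\sqrt n,\hat\vartheta+3L/\sqrt n]\subset\Theta$. Outside $\Omega_n$, $\vartheta$ lies in a deterministic set of measure $\tilde O(n^{-1/2})$. The null likelihood is proportional to $p^{n\hat p}q^{n\hat q}$, whatever the design. So on $\Omega_n$ the density of $U$ given $\mathscr F_n$ is
$$
\varphi(u)\{1+\tilde O(n^{-1/2})\},\qquad |u|\le3L. \tag{B.7}
$$
The conditional regrets of accepting and rejecting are $r_\pm=\mathsf E[\psi(x_n)^\pm\mid\mathscr F_n]$, and $\mathcal R[\mathcal E]=2g^{-1}\mathsf E[r_+\wedge r_-;\mathcal E]$.

(i) Consider the window $|\hat x|\le CL\bar\sigma$, with $C$ large. Outside it, $x_n$ has the sign of $\hat x$. Then the regrets in question vanish, and $\rho_{\sigma_1}(x_n+\sigma_1U_1)$ is negligible. By (B.6) and Proposition B.1(ii), the window has probability $\tilde O(\bar\sigma g)$ on $\mathcal E$, given $\vartheta$. So a pointwise error $\delta$ in the window costs $\tilde O(\bar\sigma\delta)$.

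Outside $\Omega_n$, the contributions are $\tilde O(\bar\sigma^2n^{-1/2})$. Inside $\Omega_n$ and the window, (B.6), (B.7) and $\psi(x)=x+O(\epsilon x^2)$ give
$$
r_\pm=\mathsf E(\hat x+\sigma N)^\pm+\tilde O(\bar\sigma^2/\sqrt n),
$$
where the expectation is over $N$ only. The smaller of the two main terms is $\rho_\sigma(\hat x)$. They differ by $|\hat x|$, so a test of the stated kind adds at most $O(\Delta)$.

In the window, $Z-z=\tilde O(\bar\sigma/\sqrt n)$. Also $U-U_1=\tilde O(\sqrt{j/n})$ w.o.p. Hence both $\sigma-\sigma_1$ and $\hat x-x_n-\sigma_1U_1$ are $\tilde O(\Delta+\bar\sigma\sqrt{j/n})$. Since $\rho_\sigma(x)$ is Lipschitz in both arguments, (i) follows.

(ii) Condition on $\mathscr G_{n-j}$ and use the integral form of $\rho$. The part $t\le L^7$ is $\tilde O(j^{-1/2})$ by Proposition B.1(ii), and it is negligible unless $|x_{n-j}|\le2L\sqrt j$. It therefore contributes $\tilde O(1)$.

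For $t>L^7$ apply (B.2). The relative errors contribute $\tilde O(\int_0^{4\bar\sigma^2}t^{-1/2}dt)=\tilde O(\bar\sigma)$. Finally, w.o.p.,
$$
|\gamma_{j+t}(x+\sigma_1U_1+\epsilon t/2)-\gamma_j(x)|\le\tilde O(\bar\sigma/\sqrt j)\,\bar\gamma_j(x),
$$
which contributes $\tilde O(\bar\sigma^3/\sqrt j)$.

(iii) Outside $\Omega_n$, the bound $|D_n|\le n$ and (B.2) give $\tilde O(n^{2/3}n^{-1/2})$. On $\Omega_n\cap\mathcal E'$, put $u_*=\hat x/\sigma$. Then $x_n=\sigma(u_*-U)+\tilde O(1)$ and $\sigma\sim D_n/\sqrt n$. The contribution of $\{|u_*|>2L\}$ is negligible.

If $|u_*|\le2L$, the density (B.7) is of order $\varphi(u_*)$ on $|u-u_*|\le1/L$. On the two intervals $1/(2L)\le|u-u_*|\le1/L$, the value $\psi(x_n)$ has opposite signs and is of order $|\sigma|/L$. Thus
$$
r_+\wedge r_-\ge c_1L^{-2}|\sigma|\varphi(u_*).
$$
On the other hand, $\gamma_{L^8}(x_n)\le1$, and it is negligible unless $|U-u_*|=\tilde O(1/|\sigma|)$. Up to a negligible term, therefore,
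$$
\sigma^2\,\mathsf E[\gamma_{L^8}(x_n)\mid\mathscr F_n]\le\tilde O(1)\,(r_+\wedge r_-).
$$
Since $|D_n|n^{-1/3}\le2n^{-1/300}\sigma^2$, (iii) is proved. $\square$
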